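# Optimal-Size Grammars for Parsing the DOP Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data-Oriented Parsing (DOP) model treats every fragment of a treebank as a grammar rule. Goodman (1996) reduced it to an equivalent probabilistic context-free grammar (PCFG) with eight rules per training node. Later work lowered the constant but left the worst case linear. We give an exact reduction whose size is linear in the *compressed* treebank: seven rules for each line of a tree straight-line program. For $T$ training nodes over $\sigma$ symbols, this always gives $O(T/\log_\sigma T)$ rules, and it can give $O(\log T)$. The worst-case bound is optimal, even for grammars that only approximate the sentence probabilities. Our grammar produces parse trees as bracketed strings. If its own trees must be relabelled DOP trees, as in Goodman's theorem, we show that $T+O(T/\log_\sigma T)$ binary rules suffice and that $T$ can be necessary.

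## 1 Introduction

Data-Oriented Parsing, proposed by Scha (1990) and developed by Bod (1993), analyzes new sentences by recombining arbitrary pieces of old ones. There are exponentially many such pieces. Goodman (1996) made exact computation feasible by proving that the model is equivalent to a PCFG with eight rules for each of the $T$ nodes in the training data. That grammar still grows in proportion to the treebank, and the parser pays for all of it on every sentence. It is natural to ask how small an equivalent PCFG can be.

In this paper, we determine the worst-case answer. We first show how to turn a compressed description of the treebank, with $g$ lines, into a PCFG with at most $7g$ rules. It assigns every bracketed tree its exact DOP probability, and once the brackets are erased it does the same for every sentence. Every treebank over $\sigma$ symbols has a description with $g=O(T/\log_\sigma T)$. The grammar is therefore sublinear whenever $\sigma=T^{o(1)}$, and in particular for any fixed set of tags and categories.

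Next, we keep Goodman's stricter notion of tree isomorphism, and reduce eight rules per node to $1+o(1)$ in the same range of $\sigma$. We then describe the consequences for parsing. Finally, we prove matching lower bounds for both reductions. These also show that the first reduction can be exponentially smaller than any grammar that works by relabelling.

To our knowledge, these are the first exact reduction of DOP with sublinear worst-case size, and the first lower bounds for such reductions. The results are theoretical, and we report no experiments.

## 2 Previous Research

As in Goodman's paper, the training corpus is a multiset of binary trees. Leaves are labelled with terminals, other positions with non-terminals, and roots with $S$. By a *node* we always mean a non-leaf. There are $T\ge2$ nodes, and at most $\sigma\ge 2$ terminals and non-terminals altogether.

Let $t_v$ be the complete subtree at node $v$. A *fragment* headed by $v$ is obtained from $t_v$ by choosing zero or more disjoint complete subtrees, headed by nodes strictly below $v$, and replacing each with its root label. The new leaves are *substitution sites*. DOP starts from $S$ and repeatedly replaces a site $A$ with a fragment whose root is labelled $A$, chosen in proportion to its number of occurrences in the corpus. Probabilities of trees and sentences are obtained by summing over derivations.

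We write the tree $A(t,t')$ as the string $[_A\,t\,t'\,]$. For example, the corpus consisting of $[_S\,x\,[_S\,x\,x]]$ has three fragments, each with probability $1/3$:
$$[_S\,x\,x],\qquad [_S\,x\,S],\qquad [_S\,x\,[_S\,x\,x]].\tag{1}$$

Goodman calls the corpus non-terminals *exterior*, and adds one *interior* non-terminal per node. His PCFG matches DOP in two ways. It has the same sentence probabilities. It also has the same tree probabilities, after each interior non-terminal is replaced with a fixed exterior label. We call a grammar with the second property *isomorphic* to the model.

The smallest general reduction we know of is that of Bansal and Klein (2010). They use unary rules to begin and end fragments, which leaves three rules per node, and they share repeated subtrees in a packed graph. This gives about $3D$ rules, where $D\le T$ is the number of distinct subtrees $t_v$. On a single right-branching tree, $D=T$. There both their grammar and Goodman's have about $3T$ rules, even after vacuous and duplicate rules are removed.

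Other work carries the reduction over to different fragment weights (Goodman, 2003; Bod, 2003) or to discontinuous trees (van Cranenburgh et al., 2011). Teichmann (2011) shrinks the grammar of an unsupervised variant using algorithms for tree automata. Zuidema (2007) and Sangati and Zuidema (2011) obtain compact grammars by selecting fragments, which changes the model.

Our tools come from tree compression. We use tree straight-line programs, in the normal form of Lohrey et al. (2012). Ganardi et al. (2017) proved that programs of size $O(T/\log_\sigma T)$ always exist. Splitting a context into left and right strings is the usual way to pass from tree programs to string programs (Busatto et al., 2008). Occurrence counts of program variables have been used to count substrings of compressed text (Goto et al., 2012). The new step here is to generate all tree fragments, with their multiplicities, by a context-free grammar no larger than a constant times the program.

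## 3 Reduction of a Compressed Corpus to a PCFG

We begin with some terminology. A multiset of strings will be written as a polynomial in non-commuting symbols, so that sum is union and product is concatenation. Let $|f|$ be the sum of the coefficients of $f$. For a leaf $y$, whether a terminal or a site, put $H(y)=y$. For $t=A(t',t'')$, put
$$F(t)=[_A\,H(t')\,H(t'')\,],\qquad H(t)=A+F(t).\tag{2}$$
Then $F(t_v)$ is the sum of the fragments headed by $v$. Let
$$\Phi_A=\sum_{v\text{ labelled }A}F(t_v).$$
DOP rewrites $A$ according to the distribution $\Phi_A/|\Phi_A|$.

We will first build grammars with positive integer weights, treating brackets as extra terminals. If a rule is listed more than once, its weights are added. Every interior non-terminal will have a rule, and the interior non-terminals will be ordered so that the rules of each mention only earlier ones, along with terminals and exterior non-terminals.

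Such a grammar assigns a *value* $\langle\alpha\rangle$ to every string $\alpha$ of symbols. Terminals and exterior non-terminals are their own values, and values multiply under concatenation. For interior $N$, the value is $\langle N\rangle=\sum c\,\langle\alpha\rangle$, summed over the rules $N\to\alpha$ with weights $c$. Goodman's method of choosing probabilities now applies in the following form.

**Lemma 1.** *Suppose that for each exterior $A$, the sum $\sum c\,\langle\alpha\rangle$ over the rules $A\to\alpha$ equals $\Phi_A$. Then the rules can be given probabilities so that every bracketed tree is generated with its DOP probability.*

*Proof.* Give a rule $N\to\alpha$ of weight $c$ a probability proportional to $c\,|\langle\alpha\rangle|$. The normalizer is $|\langle N\rangle|$ for interior $N$, and $|\Phi_A|$ for exterior $A$. The map $|\cdot|$ respects sums and products. So, by induction along the order, expanding an interior $N$ until no interior symbols remain gives the distribution $\langle N\rangle/|\langle N\rangle|$. Applying one rule to $A$ and then expanding all interior symbols gives $\Phi_A/|\Phi_A|$, which is one DOP step. Every derivation splits uniquely into such steps at its exterior non-terminals. ∎

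A *context* is a tree in which one leaf is a hole $\square$, and $C[t]$ is the result of filling the hole with $t$. A *program* is a list of lines, each defining a new context variable $C$ or tree variable $X$ in one of the forms
$$C=A(Y,\square),\qquad C=A(\square,Y),\qquad C=C_1[C_2],\qquad X=C[Y].$$
Variables on the right must have been defined earlier, and $Y$ is a tree variable or a terminal. Contexts of the first two forms are *elementary*. We also allow a line $X=A(Y,Y')$, which abbreviates $C=A(Y,\square)$ followed by $X=C[Y']$.

The program describes a corpus by giving each tree variable a multiplicity, possibly zero. We discard lines that are never used. Lines $X=A(Y,Y')$ alone suffice to describe any corpus in $D$ lines. Contexts can do much better, since $j$ compositions can build a path of $2^j$ nodes.

Unfolding the program gives the *occurrences* of each variable. A tree variable of multiplicity $\mu$ starts with $\mu$ occurrences. Each occurrence of a variable gives rise to one occurrence for each variable position on the right of its line. The number $o(V)$ of occurrences of each variable $V$ is found in one backward pass. Corpus nodes correspond one to one to occurrences of elementary contexts.

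The difficulty is that a fragment may begin and end anywhere inside a long context, whose nodes have no individual names in the program. Two observations resolve this. First, when a fragment runs all the way to the hole, its choices to the left and to the right of that path are independent, so two separate non-terminals can make them. Second, a fragment that begins inside a context sees nothing above it. We may therefore pool everything that ever fills the hole.

The construction has four interior non-terminals for each context variable $C$. The left and right sides are $L_C$ and $R_C$. The case where the path is cut before the hole is $E_C$. The pooled contents of the hole are $I_C$. Each tree variable $X$ has one non-terminal $H_X$, and for a terminal $Y$ we let $H_Y$ mean $Y$ itself. The rules are given in Table 1.

| Line | Rules |
|---|---|
| $C=A(Y,\square)$ | $L_C\to[_A\,H_Y$; $\quad R_C\to\,]$; $\quad E_C\to A$; $\quad A\to L_C\,I_C\,R_C$ |
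| $C=A(\square,Y)$ | $L_C\to[_A$; $\quad R_C\to H_Y\,]$; $\quad E_C\to A$; $\quad A\to L_C\,I_C\,R_C$ |
| $C=C_1[C_2]$ | $L_C\to L_{C_1}L_{C_2}$; $\quad R_C\to R_{C_2}R_{C_1}$; $\quad E_C\to E_{C_1}$; $\quad E_C\to L_{C_1}E_{C_2}R_{C_1}$; |
| | $I_{C_2}\to I_C$; $\quad I_{C_1}\to L_{C_2}I_C\,R_{C_2}$; $\quad I_{C_1}\to E_{C_2}$ (weight $o(C)$) |
| $X=C[Y]$ | $H_X\to E_C$; $\quad H_X\to L_C\,H_Y\,R_C$; $\quad I_C\to H_Y$ (weight $o(X)$) |

*Table 1: Rules for each line of the program. All other weights are 1.*

The required order lists the $L$, $R$, $E$ and $H$ symbols in program order, followed by the $I$ symbols in reverse program order. Each $I_C$ has a rule because $C$ is used.

For instance, the corpus of Section 2 has the program $C_0=S(x,\square)$, $C_1=C_0[C_0]$, $X=C_1[x]$. Here $\langle I_{C_1}\rangle=x$ and $\langle I_{C_0}\rangle=x+[_S\,x\,x]+S$. The single rule for $S$ then produces exactly the three fragments in (1).

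We now verify the construction in general. Our first claim is that $\langle H_X\rangle=H(X)$ for every tree variable, and that for every context variable $C$ and every tree or terminal $t$,
$$H(C[t])=\langle E_C\rangle+\langle L_C\rangle\,H(t)\,\langle R_C\rangle.\tag{3}$$
We use induction over the lines. For an elementary context, (3) is just (2). For $C=C_1[C_2]$, two applications of the hypothesis give
$$H(C[t])=\langle E_{C_1}\rangle+\langle L_{C_1}E_{C_2}R_{C_1}\rangle+\langle L_{C_1}L_{C_2}\rangle\,H(t)\,\langle R_{C_2}R_{C_1}\rangle,$$
which is (3) by the rules for $E_C$, $L_C$ and $R_C$. For $X=C[Y]$, the two rules for $H_X$ sum to the right side of (3) with $t=Y$.

For an occurrence $\omega$ of a context variable, let $b(\omega)$ be the complete corpus subtree, or terminal, that fills its hole. Our second claim is that for every context variable $V$,
$$\langle I_V\rangle=\sum_{\omega\text{ an occurrence of }V}H(b(\omega)).\tag{4}$$
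This time the induction runs backwards through the lines. Group the occurrences of $V$ by the line, and the position in that line, that gave rise to them. There are three kinds of group.

* A line $X=V[Y]$ gives $o(X)$ occurrences, each filled with $Y$. They contribute $o(X)\langle H_Y\rangle$.
* The inner position of a line $C=C_1[V]$ gives one occurrence for each occurrence of $C$, with the same filler. They contribute $\langle I_C\rangle$.
* The outer position of a line $C=V[C_2]$ gives one occurrence for each occurrence $\omega$ of $C$, with filler $C_2[b(\omega)]$. By (3) and the hypothesis, they contribute $o(C)\langle E_{C_2}\rangle+\langle L_{C_2}I_C\,R_{C_2}\rangle$.

A line $C=V[V]$ gives one group of each of the last two kinds. These contributions are exactly those of the rules for $I_V$, which proves (4).

Finally, if $C$ is elementary, then $F(C[t])=\langle L_C\rangle H(t)\langle R_C\rangle$. By (4), $\langle L_C\,I_C\,R_C\rangle$ is the sum of $F(t_v)$ over the nodes $v$ that correspond to occurrences of $C$. Summing over the elementary contexts labelled $A$ gives $\Phi_A$, so Lemma 1 applies. No line has more than seven rules, including the abbreviation, which has $4+3$. This proves our main theorem, apart from its last sentence.

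**Theorem 1.** *From a program with $g$ lines one can construct, in $O(g)$ arithmetic operations, a PCFG that generates every bracketed tree with exactly its DOP probability. It has at most $7g$ rules, each with at most three symbols on the right. Erasing the brackets gives a PCFG with exactly the DOP sentence probabilities. Every corpus has a program with $g\le D$ and $g=O(T/\log_\sigma T)$.*

The last bound is essentially that of Ganardi et al. (2017). We include a proof, because the next section needs the same decomposition. Tabulating all pieces of logarithmic size is an idea that goes back at least to Arlazarov et al. (1970).

Let $k=\lfloor\frac1{12}\log_\sigma T\rfloor$. We visit the nodes bottom up, marking some of them. The *piece* $\tau(v)$ is the fragment headed by $v$ whose sites are the highest marked nodes strictly below $v$. We mark $v$ if $\tau(v)$ has more than $k$ nodes or more than one site. Let $M$ be the set of marked nodes, and let $\Pi$ be the set of distinct pieces of unmarked nodes.

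**Lemma 2.** *$|M|\le24\,T/\log_\sigma T$ and $|\Pi|\le\sqrt T$.*

*Proof.* The pieces of marked nodes have disjoint node sets, so at most $T/(k+1)$ of them have more than $k$ nodes. Every other marked node has at least two children in the forest that the ancestor relation induces on $M$. Such branching members are no more numerous than the childless members, all of which have large pieces. Hence $|M|\le 2T/(k+1)$.

There are at most $4^j\sigma^{2j+1}\le\sigma^{4j+1}$ fragments with $j$ nodes. Summing over $1\le j\le k$ gives $|\Pi|\le\sigma^{6k}\le\sqrt T$. ∎

Call an unmarked node $v$ *closed* if its piece has no site, so that $\tau(v)=t_v$. Otherwise call it *open*, and let $m(v)$ be the marked node at its one site. An open node has a *path child*, which is either $m(v)$ or an open node above $m(v)$. Its other child, the *side child*, is closed or a terminal. The open nodes with $m(v)=m$ form a path of at most $k$ nodes directly above $m$.

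We can now write the program. Each piece in $\Pi$ without a site takes one line $X=A(Y,Y')$. Each piece with a site is read as a context and takes at most two lines: an elementary context for its root, and the composition of this with the piece of the path child, if that child is open. Each marked $m$ takes one line defining $t_m$ from the subtrees at its children. If there is an open path above $m$, with highest node $v$, one more line defines $t_v=\tau(v)[t_m]$.

Every root, and every non-leaf child of a marked node, is marked, closed, or the top of an open path. So all the variables needed have been defined. There are at most $2|M|+2|\Pi|=O(T/\log_\sigma T)$ lines. Taking the shorter of this program and the one with $D$ lines completes the proof of Theorem 1.

## 4 Reduction to an Isomorphic PCFG

In the grammar above, the DOP tree is read from the generated brackets, and the derivation tree has a different shape. We now return to Goodman's requirement that the two trees agree up to relabelling. Earlier reductions pay at each node for beginning a fragment, for continuing it, and for ending it. We will show that only continuation must be paid for at each node.

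We keep the marking of Lemma 2. If there is an open path above a marked node $m$, let $m_1,m_2,\dots$ be its nodes from the bottom up, and let $\theta(m)$ be the piece of its highest node. There are four kinds of interior non-terminal, with the following intended values.

* $F_\tau$, for $\tau\in\Pi$, has value $F(\tau)$.
* $F_m$, for $m\in M$, has value $F(t_m)$.
* $P_v$, for open $v$, has value $F(t_v)-F(\tau(v))$. These are the fragments headed by $v$ that continue through $m(v)$.
* $Q_{\theta,0}$ has value $\sum\langle F_m\rangle$, and $Q_{\theta,i}$ has value $\sum\langle P_{m_i}\rangle$, both summed over the $m$ with $\theta(m)=\theta$. Here $\theta$ ranges over the pieces $\theta(m)$, and $i$ runs from 1 to the length of the path in $\theta$.

All fragments in the value of one of these non-terminals have the same root label, which we take as its exterior label. For $Q_{\theta,i}$ this holds because $\theta$ records all the labels on the path, including that of the site.

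For a child $u$ of a corpus node, define a set of options $\mathcal O(u)$. If $u$ is a terminal, the only option is that terminal. If $u$ is a node labelled $B$, the options are $\{B,F_u\}$ when $u$ is marked, $\{B,F_{\tau(u)}\}$ when it is closed, and $\{B,F_{\tau(u)},P_u\}$ when it is open. In each case the intended values sum to $H(t_u)$.

In the rules below, $N\to YZ$ stands for $N\to[_A\,Y\,Z\,]$, where $A$ is the label of $N$. Weights are 1 unless stated.

1. For $\tau=A(\tau',\tau'')\in\Pi$, take all rules $F_\tau\to YZ$ formed as follows. If $\tau'$ is a leaf, $Y=\tau'$. Otherwise $Y$ is the root label of $\tau'$ or is $F_{\tau'}$. The symbol $Z$ is chosen from $\tau''$ in the same way.
2. For marked $m$ with children $u,u'$, take all rules $F_m\to YZ$ with $Y\in \mathcal O(u)$ and $Z\in \mathcal O(u')$.
3. For open $v$ with path child $u$, let $N$ be $F_u$ if $u$ is marked and $P_u$ otherwise. For each option $Y$ of the side child, take $P_v\to YN$ or $P_v\to NY$, following the order of the children.
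4. Give $Q_{\theta,0}$ a copy of the rules of each $F_m$ with $\theta(m)=\theta$.
5. For $i\ge1$, choose one $m$ with $\theta(m)=\theta$, and give $Q_{\theta,i}$ the rules of $P_{m_i}$ with $N$ replaced by $Q_{\theta,i-1}$. The choice of $m$ does not matter, since the side child's subtree is part of $\theta$.
6. Give each exterior $A$ a copy of the rules of every $F_m$, every $Q_{\theta,i}$ with $i\ge1$, and every $F_\tau$, whose label is $A$. The copies from $F_\tau$ are weighted by the number of unmarked nodes with piece $\tau$.

Order the $F_\tau$ by size, then the $F_m$ and $P_v$ bottom up, then the $Q_{\theta,i}$ by $i$. We check the intended values by induction in this order. Groups 1 and 2 are equation (2) multiplied out.

For group 3, suppose that $v$ is labelled $A$ and has its side child $u'$ on the left; the other case is symmetric. Write $\tau(v)=A(t_{u'},\tau'')$, where $\tau''$ is the site if $u$ is marked, and is $\tau(u)$ if $u$ is open. In both cases $H(t_u)-H(\tau'')=\langle N\rangle$. Thus
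$$F(t_v)-F(\tau(v))=[_A\,H(t_{u'})\,\langle N\rangle\,],$$
which is the sum of the rules for $P_v$. Group 4 is immediate. Group 5 follows by summing this last equation, with $v=m_i$, over the $m$ with $\theta(m)=\theta$.

Every open node is $m_i$ for exactly one pair $(m,i)$. So the rules of $A$ sum to
$$\sum_{v\text{ marked}}F(t_v)+\sum_{v\text{ open}}\bigl(F(t_v)-F(\tau(v))\bigr)+\sum_{v\text{ unmarked}}F(\tau(v))=\Phi_A,$$
where all sums are over nodes labelled $A$. Lemma 1 applies. The bracketed string generated by a derivation is now precisely its relabelled derivation tree, so dropping the brackets leaves an isomorphic PCFG.

It remains to count. In group 3, an open node has one rule, and a second if its side child is a closed node. Charge the first rule to the open node and the second to the side child. No node is charged twice, so group 3 has at most $T$ rules. Group 2 has at most $9|M|$ rules, each copied at most twice. Groups 1 and 5 have at most $(4+2k)|\Pi|$ rules, each copied once. The total is at most
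$$T+27|M|+(8+4k)\sqrt T,$$
and Lemma 2 gives the following.

**Theorem 2.** *Every DOP model has an isomorphic PCFG with $T+O(T/\log_\sigma T)$ rules, all of them binary.*

If unary rules are allowed and are contracted when the tree is read, as in Bansal and Klein's grammar, the bound becomes $D+O(T/\log_\sigma T)$. For each piece $\tau\in\Pi$ without a site, add a non-terminal that rewrites to the root label of $\tau$ or to $F_\tau$. Then each $P_v$ needs only one rule. The marking within $t_v$ depends only on $t_v$, so one $P_v$ serves for all equal subtrees.

## 5 Parsing Algorithm

Goodman computes the probability of an $n$-word sentence in $O(Tn^3)$ arithmetic operations. In the same time he finds its Maximum Constituents Parse, the tree with the greatest expected number of correct constituents. His algorithm applies directly to the grammar of Theorem 2. Here we consider the smaller grammar of Theorem 1. As in his analysis, we count arithmetic operations at unit cost. In both reductions the exact normalizers are integers of $O(T)$ bits.

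Each $L_C$ or $R_C$ either always derives at least one word, or derives one fixed string of brackets. Delete the symbols of the second kind along with the brackets, remembering their positions. No empty rules remain. Each rule for an exterior non-terminal keeps at least two symbols on its right, and the interior non-terminals are ordered, so there are no unary cycles. After binarization the grammar has $O(g)$ rules. The inside algorithm therefore computes the exact sentence probability in
$$O(gn^3),\quad\text{and hence in }O(Tn^3/\log_\sigma T),$$
operations.

The same chart gives exact samples from the DOP distribution over parses of the sentence, by the usual top-down method (Goodman, 1998; Chappelier and Rajman, 2000). We choose each rule and split point in proportion to its share of the inside probability, and then restore the brackets. A derivation has fewer than $2n$ distinct spans and uses each non-terminal at most once per span. One sample thus costs $O(gn^2)$.

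Sampling gives a nearly optimal Maximum Constituents Parse. Draw $r=\lceil2\epsilon^{-2}\ln(2\sigma n^2/\delta)\rceil$ parses. By Hoeffding's inequality, with probability at least $1-\delta$, each of the at most $\sigma n^2$ constituents has a sample frequency within $\epsilon/2$ of its probability. Run Goodman's dynamic program on these frequencies. Since every binary tree has $n-1$ constituents, the expected number correct in the result is within $\epsilon(n-1)$ of the maximum. The total cost is $O(gn^3+rgn^2)$.

## 6 Analysis of Grammar Size

In this section, we show that neither reduction can be substantially improved in the worst case. We begin with isomorphic grammars. To cover Bansal and Klein's construction, we allow unary rules that are contracted when the tree is read. The proof is a rank argument of the kind familiar from weighted automata (Carlyle and Paz, 1971).

Let $t_1=S(x,x)$ and $t_{j+1}=S(x,t_j)$, and let the corpus be the single tree $t_T$. Each of $t_1,\dots,t_T$ occurs once as a fragment. For $1\le j<T$, the fragment with $j$ nodes and one site occurs $T-j$ times. There are $a=T(T+1)/2$ fragment occurrences in all. Put
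$$f(z)=\sum_{j=1}^{T}z^j,\qquad h(z)=\sum_{j=1}^{T-1}(T-j)z^j,\qquad p(z)=\sum_{j\ge1}\Pr\nolimits_{\rm DOP}(t_j)\,z^j.$$
Conditioning on the first fragment gives $ap=f+hp$, so $p=f/(a-h)$. All roots of $f$ lie in the closed unit disc, where $|h(z)|\le T(T-1)/2<a$. The fraction is therefore in lowest terms, and its numerator has degree $T$.

Now take any isomorphic PCFG. Discard the rules that occur in no complete derivation of positive probability, and suppose that $r$ binary rules remain. Let $c(Y,Z)$ be the total probability of the unary chains, possibly empty, from $Y$ to $Z$. For binary rules $\rho=(N\to YZ)$ and $\rho'=(N'\to Y'Z')$, put
$$\alpha_\rho=c(S,N),\qquad \Gamma_{\rho\rho'}=\Pr(\rho)\,c(Y,x)\,c(Z,N'),\qquad \beta_\rho=\Pr(\rho)\,c(Y,x)\,c(Z,x).$$
These numbers are finite, since otherwise the complete derivations would have infinite total probability. The grammar gives $t_j$ the probability $\alpha^\top\Gamma^{j-1}\beta$. Hence
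$$p(z)=\frac{z\,\alpha^\top\operatorname{adj}(I-z\Gamma)\,\beta}{\det(I-z\Gamma)}.$$
This numerator is nonzero, has degree at most $r$, and must be divisible by $f$. We have proved the following.

**Theorem 3.** *For every $T$ there is a corpus with $T$ nodes over two symbols for which every isomorphic PCFG has at least $T$ binary rules, even if unary rules are allowed.*

So the leading constant in Theorem 2 is exact. Moreover, when $T=2^j$, this corpus is described by one elementary context, $j$ doublings and one final line. Theorem 1 then gives only $7j+7$ rules, against $2^j$ for any isomorphic grammar.

We turn to arbitrary PCFGs, which may have empty rules, unary cycles and real probabilities of unlimited precision. The *size* of a grammar is the total number of symbols in its rules. The *overlap* of two sentence distributions $P$ and $Q$ is $\sum_y\min(P(y),Q(y))$, which is one minus their total variation distance. Even a small constant overlap requires the size given by Theorem 1.

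**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. For every $0<\epsilon\le1$, every $T$ sufficiently large in terms of $\epsilon$, and every $4\le\sigma\le T$, there is a corpus with at most $T$ nodes and at most $\sigma$ symbols such that every PCFG whose sentence distribution has overlap at least $\epsilon$ with that of DOP has size at least $\gamma\epsilon^2T/\log_\sigma T$.*

We will hide random keys in the corpus, and show that any good grammar must remember many of them. Use two non-terminals $S$ and $B$, and $q=\sigma-2$ terminals. Set
$$\ell=\lceil2\log_qT\rceil,\quad c=\lceil4/\epsilon\rceil,\quad d=c\ell,\quad N=\lfloor T/d\rfloor,\quad K=cd(d+1).$$
A *key* is a string of $\ell$ terminals, so there are between $T^2$ and $T^3$ keys. Since $q\ge\sqrt\sigma$, we have $\ell\le5\log_\sigma T$. For large $T$, it follows that $K\le T$ and $N\ge\epsilon T/(50\log_\sigma T)$.

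Given a PCFG, let $\pi(u)$ be the probability that it generates a sentence over these terminals that begins with the key $u$ and has length at most $K$. A *heavy set* of the grammar is a set $\{u:\pi(u)>\eta\}$, for some $\eta>0$.

We first show that small grammars have few heavy sets. Following Goldberg and Jerrum (1995), we handle real parameters with a theorem of Warren (1968): if $r\ge v$, then $r$ real polynomials of degree at most $b$ in $v$ variables take at most $(4ebr/v)^v$ sign patterns in $\{-,+\}^r$.

**Lemma 3.** *There is an absolute constant $\lambda\ge1$ such that, for large $T$ and $1\le s\le T$, the PCFGs of size at most $s$ have at most $T^{\lambda s}$ heavy sets altogether.*

*Proof.* By adding preterminals and splitting long rules, we may assume $O(s)$ rules, whose right sides are two non-terminals, one non-terminal, one terminal, or empty. Discard rules of probability zero and rules with terminals outside our alphabet. Ignoring probabilities and the names of non-terminals, there are $T^{O(s)}$ possible rule sets. Fix one. We may assume that the start symbol derives a nonempty string, since otherwise every heavy set is empty.

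Let $e_Z$ be the probability that $Z$ derives the empty string. Index vectors and matrices by the non-terminals that derive some nonempty string, and put
$$U_{XY}=\Pr(X\to Y)+\sum_Z\bigl(\Pr(X\to YZ)+\Pr(X\to ZY)\bigr)e_Z.$$
For a nonempty string $y$, let $\iota(y)$ be its vector of inside probabilities. Put $\beta(y)_X=\Pr(X\to y)$ if $y$ is a single word. Otherwise put
$$\beta(y)_X=\sum_{Y,Z}\ \sum_{y=y'y''}\Pr(X\to YZ)\,\iota(y')_Y\,\iota(y'')_Z,$$
where $y'$ and $y''$ are nonempty. Classifying derivations by the number of initial steps that pass all of $y$ to one child gives $\iota(y)=\sum_{j\ge0}U^j\beta(y)$.

This series converges, so its tail $U^j\iota(y)$ tends to zero. Every index $Y$ has $\iota(y)_Y>0$ for some $y$, and all entries are nonnegative, so $U^j\to0$. Thus $\Delta=\det(I-U)$ is nonzero, and
$$\Delta\,\iota(y)=\operatorname{adj}(I-U)\,\beta(y).$$
By induction on the length $n$ of $y$, the entries of $\Delta^{2n-1}\iota(y)$ are polynomials of degree $O(sn)$ in the rule probabilities and the $e_Z$. These polynomials depend only on $y$ and the rule set.

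Treat the rule probabilities, the $e_Z$ and $\eta$ as $O(s)$ independent variables, which can only add sign patterns. For each key $u$, the quantity $\Delta^{2K}(\pi(u)-\eta)$ is a polynomial in them of degree $O(sK)=O(T^2)$. Raising $\eta$ slightly leaves a heavy set unchanged and makes all these quantities nonzero. Their signs then determine the heavy set. There are between $T^2$ and $T^3$ polynomials, so Warren's theorem allows $T^{O(s)}$ heavy sets for each rule set. ∎

We can now prove Theorem 4. Choose keys $u_1,\dots,u_N$ independently and uniformly. Pad each to $d+1$ words with a fixed terminal, and give it a right-branching tree, with root $S$ and all other nodes labelled $B$. This corpus has $Nd\le T$ nodes. Let $P$ be its DOP sentence distribution.

The first fragment of a derivation comes from a uniformly chosen tree $i$, and its number of nodes is uniform on $\{1,\dots,d\}$. With probability at least $1-1/c$ it has at least $\ell$ nodes, and then the sentence begins with $u_i$.

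Every fragment has at most one site. Every node heads at most $d$ fragments, exactly one of which has no site. So each step ends the derivation with probability at least $1/d$, and adds at most $d+1$ words. The expected sentence length is at most $d(d+1)$, and by Markov's inequality the length exceeds $K$ with probability at most $1/c$.

We may therefore write $P=P_0+P_1+\dots+P_N$, with all terms nonnegative, where $P_0$ has mass at most $2/c\le\epsilon/2$. For $i\ge1$, $P_i$ has mass at most $1/N$ and is supported on sentences of length at most $K$ that begin with $u_i$. If a PCFG has overlap at least $\epsilon$ with $P$, then
$$\epsilon\le\frac\epsilon2+\sum_{i=1}^N\min\Bigl(\frac1N,\pi(u_i)\Bigr).$$
Let $W$ be its heavy set for $\eta=\epsilon/(4N)$. The indices with $u_i\notin W$ contribute at most $\epsilon/4$ to the sum. So $u_i\in W$ for at least $\epsilon N/4$ indices. Also $|W|\le4N/\epsilon$, because $\sum_u\pi(u)\le1$.

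A fixed set of at most $4N/\epsilon$ keys contains a random key with probability at most $4/(\epsilon T)$. For large $T$, the probability that it contains $u_i$ for at least $\epsilon N/4$ indices is thus at most
$$2^N\Bigl(\frac4{\epsilon T}\Bigr)^{\epsilon N/4}\le T^{-\epsilon N/8}.$$
Take $s=\lfloor\epsilon N/(16\lambda)\rfloor$. By Lemma 3 and a union bound, the probability that some PCFG of size at most $s$ has overlap at least $\epsilon$ is at most $T^{-\epsilon N/16}<1$. For some choice of keys, then, every PCFG with that overlap has size greater than
$$\frac{\epsilon N}{16\lambda}\ge\frac{\epsilon^2T}{800\,\lambda\log_\sigma T}.$$
This proves Theorem 4.

## 7 Conclusion

We have determined how large a PCFG must be, in the worst case, to reproduce the DOP model. For a fixed alphabet, under Goodman's isomorphism, the answer is $(1+o(1))T$ rules. If trees may be generated as bracketed strings, or if only sentence probabilities matter, the optimal size is $\Theta(T/\log_\sigma T)$ for $4\le\sigma\le T$, and allowing a constant approximation error does not change its order. On a particular corpus, any saving made by a tree straight-line program passes directly to the grammar.

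Two questions remain. The grammar of Theorem 1 gives exact sentence probabilities and exact samples, but we do not know whether the exact Maximum Constituents Parse can be found in $O(gn^3)$ operations. Also, $\log_\sigma T$ is small for present treebanks, and we have not optimized the constants in Lemma 2. The practical gain will depend on how far real corpora can be compressed beyond the sharing of complete subtrees, and this has yet to be measured.
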